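# A DIRECT PROOF OF THE SUBDIFFERENTIAL SUM RULE IN ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Shao proved sum rules for the limiting and singular subdifferentials of finitely many lower semicontinuous functions on an Asplund space, assuming a qualification condition and the normal compactness of all but one of the functions. We derive this theorem in full, together with the underlying extremal principle for closed sets, from the definition of an Asplund space. The proof uses neither separable reduction nor smooth renorming, and it quotes no variational principle or subdifferential calculus rule. Its main step is to add perturbations that are affine on a nested sequence of balls, so that their sum is Fréchet differentiable at the common point of the balls.

*2020 Mathematics Subject Classification.* Primary 49J52; Secondary 46B20, 58C20.

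*Key words and phrases.* Asplund spaces, Fréchet normals, variational principles, extremal principle, sum rules.

## 1. INTRODUCTION

Much of subdifferential calculus can be reduced to a rule for sums. For the sequential limiting constructions of Kruger and Mordukhovich [12], such a rule was established in arbitrary Asplund spaces by Mordukhovich and Shao [15, Theorem 4.1]. It concerns lower semicontinuous (l.s.c.) functions, all but one of them normally compact, whose singular subdifferentials satisfy a qualification condition. The chain rules and the formulas for marginal functions and maxima in [15] are largely drawn from it, and we regard it as the main theorem of that paper. It rests in turn on the *extremal principle* [15, Theorem 3.2].

The difficulty is to produce Fréchet normals in a space that need not have a smooth equivalent norm. All the proofs known to us go through the following four results.

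1. Separable subspaces of an Asplund space have separable duals.
2. A space with a separable dual has a Fréchet smooth equivalent norm.
3. In a smooth space, a variational principle such as that of Borwein and Preiss [1] supplies subgradients.
4. A *separable reduction* theorem carries the conclusion back to the whole space.

This is the method of Fabian and Zhivkov [10] and of Fabian [4], whose fuzzy sum rule is quoted in [15]. Fabian and Mordukhovich [8] applied it directly to the extremal principle; see also [14, Section 2.2]. Later simplifications concern the fourth step. In particular, Fabian and Ioffe [5] organized it by means of rich families of separable subspaces, and Cúth and Fabian [3] streamlined it using a structure theorem for Asplund spaces. The recent survey [6, Section 2] still treats Fréchet subdifferentiability by renorming and separable reduction.

The purpose of this paper is to prove the sum rule, under its original hypotheses, without any of these four results. To obtain a subgradient at one point, it is enough to have a perturbation that is differentiable at that point. We construct one as a series of convex functions with summable Lipschitz moduli, each of them *affine* on a ball, the balls being nested. Differentiability at the common point is then automatic. Each term of the series comes from a single point of differentiability of a sublinear function, which is exactly what the definition of an Asplund space provides.

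The constants in the resulting variational principle are the same for all equivalent norms. By choosing a norm adapted to the problem we obtain the extremal principle with no intermediate sum rule. We then work with epigraphs and prove the limiting and singular sum rules together, for any finite number of functions. This also removes the covering criterion, the representation of singular subgradients, and the induction used in [15].

The outside facts that we need are Baire's theorem, the uniform boundedness principle, the fundamental theorem of calculus for Lipschitz functions of one variable, and the local Lipschitz continuity and subdifferentiability of continuous convex functions. The sources of the ideas are given in the remarks following the proofs.

Section 2 contains the definitions and two classical properties of Asplund spaces, with proofs. Section 3 establishes the variational principle, Section 4 the extremal principle, and Section 5 the sum rule (Theorem 5.2).

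All spaces are real Banach spaces. We write $B$ and $B^*$ for the closed unit balls of a space and its dual, $B_r(x)$ for the closed ball of center $x$ and radius $r$, and $\xrightarrow{w^*}$ for weak-star convergence. The indicator function $\delta(\cdot,\Omega)$ equals $0$ on $\Omega$ and $\infty$ elsewhere. We put $\bar{\mathbf R}:=[-\infty,\infty]$. Products carry the sum norm unless another norm is specified.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

We recall the constructions of [15] in the form needed below.

**2.1. Definition.** Let $x\in\Omega\subset X$ and $\varepsilon\ge0$. The set of *Fréchet $\varepsilon$-normals* to $\Omega$ at $x$ is

$$\hat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega\setminus\{x\}}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\},\tag{2.1}$$

and $\hat N:=\hat N_0$. The *normal cone* $N(\bar x;\Omega)$ consists of the weak-star limits of sequences $x_k^*\in\hat N_{\varepsilon_k}(x_k;\Omega)$ with $x_k\in\Omega$, $x_k\to\bar x$ and $\varepsilon_k\downarrow0$.

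Both $\hat N$ and $N$ are cones, and neither depends on the choice of an equivalent norm. Since $\hat N\subset\hat N_\varepsilon$, weak-star limits of Fréchet normals at points $x_k\to\bar x$ belong to $N(\bar x;\Omega)$.

**2.2. Definition.** Let $\varphi:X\to\bar{\mathbf R}$ be finite at $\bar x$. Its *subdifferential*, *singular subdifferential* and *Fréchet subdifferential* at $\bar x$ are

$$\begin{aligned}
\partial\varphi(\bar x)&:=\{x^*\mid(x^*,-1)\in N((\bar x,\varphi(\bar x));\operatorname{epi}\varphi)\},\\
\partial^\infty\varphi(\bar x)&:=\{x^*\mid(x^*,0)\in N((\bar x,\varphi(\bar x));\operatorname{epi}\varphi)\},\\
\hat\partial\varphi(\bar x)&:=\{x^*\mid(x^*,-1)\in\hat N((\bar x,\varphi(\bar x));\operatorname{epi}\varphi)\}.
\end{aligned}$$

These sets are empty if $\varphi(\bar x)$ is infinite. One always has $\hat\partial\varphi(\bar x)\subset\partial\varphi(\bar x)$, and $\varphi$ is *subdifferentially regular* at $\bar x$ when equality holds.

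The inclusion $x^*\in\hat\partial\varphi(\bar x)$ is equivalent to

$$\varphi(\bar x+h)\ge\varphi(\bar x)+\langle x^*,h\rangle-o(\|h\|)\quad\text{as }h\to0.\tag{2.2}$$

Indeed, (2.2) clearly implies the inclusion. If (2.2) fails, there are $c>0$ and nonzero $h_k\to0$ with

$$\varphi(\bar x+h_k)\le\mu_k:=\varphi(\bar x)+\langle x^*,h_k\rangle-c\|h_k\|.$$

Along the points $(\bar x+h_k,\mu_k)$ of the epigraph, the quotient in (2.1) for $(x^*,-1)$ is at least $c/(1+c+\|x^*\|)$, so the inclusion fails too.

By (2.2), the Fréchet subgradients of $\delta(\cdot,\Omega)$ are the Fréchet normals to $\Omega$. Varying one coordinate at a time shows that the components of a Fréchet subgradient on a product space are partial Fréchet subgradients. Likewise, the components of a Fréchet normal to a product of sets are Fréchet normals to the factors.

**2.3. Definition.** A set $\Omega\subset X$, closed near $\bar x\in\Omega$, is *normally compact* around $\bar x$ if there are $\gamma>0$ and a compact set $S\subset X$ such that

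$$\gamma\|x^*\|\le\max_{s\in S}|\langle x^*,s\rangle|$$

for all $x\in\Omega$ near $\bar x$ and all $x^*\in\hat N(x;\Omega)$. A function $\varphi$ is normally compact around $\bar x$ if its epigraph is normally compact around $(\bar x,\varphi(\bar x))$.

A weak-star null sequence is bounded, so it tends to zero uniformly on compact sets. Normal compactness therefore gives the implication

$$\big[\,x_k\to\bar x,\quad x_k^*\in\hat N(x_k;\Omega),\quad x_k^*\xrightarrow{w^*}0\,\big]\ \Longrightarrow\ \|x_k^*\|\to0.\tag{2.3}$$

A Banach space $X$ is *Asplund* if every continuous convex function on $X$ is Fréchet differentiable on a dense set. This property is unaffected by equivalent renorming. The next two facts are classical, and we include their proofs for completeness.

**2.4. Proposition.** *Let $X$ and $Y$ be Asplund spaces. Then:*

(i) *$X\times Y$ is Asplund.*

(ii) *Every bounded sequence in $X^*$ has a weak-star convergent subsequence.*

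*Proof.* (i) Let $p$ be continuous and convex on $X\times Y$. For $m=1,2,\dots$ consider the set of points $(x,y)$ such that

$$\sup_{h\in B}\frac{p(x+th,y)+p(x-th,y)-2p(x,y)}{t}<\frac1m\quad\text{for some }t>0.$$

The quotient is nondecreasing in $t$ and $p$ is locally Lipschitz, so this set is open. It is dense because each $p(\cdot,y)$ is densely differentiable. Define the analogous sets for the second variable. By Baire's theorem, all these sets have a dense intersection.

Let $z=(x,y)$ belong to the intersection. From

$$2p(x+h,y+k)\le p(x+2h,y)+p(x,y+2k)$$

we get $p(z+w)+p(z-w)-2p(z)=o(\|w\|)$. If $z^*$ is a subgradient of $p$ at $z$, this second difference dominates $p(z+w)-p(z)-\langle z^*,w\rangle\ge0$. Hence $p$ is Fréchet differentiable at $z$.

(ii) For a bounded sequence $\{x_k^*\}$, the function $p(h):=\limsup_k\langle x_k^*,h\rangle$ is continuous and sublinear. Let $e$ be a point of differentiability of $p$, and select a subsequence along which $\langle x_k^*,e\rangle\to p(e)$. Along this subsequence,

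$$\limsup\langle x_k^*,h\rangle\le\frac{p(e+th)-p(e)}{t}\qquad\forall h\in X,\ t>0.$$

Letting $t\downarrow0$ and using both $h$ and $-h$, we obtain $x_k^*\xrightarrow{w^*}p'(e)$. $\square$

## 3. VARIATIONAL PRINCIPLE

This section replaces the four results listed in the Introduction. We first find an approximate affine minorant of a Lipschitz function on a single ball. No estimate at smaller scales is required.

**3.1. Lemma.** *Let $X$ be Asplund, let $F:X\to\mathbf R$ be Lipschitz with modulus $\varepsilon$, let $x\in X$, and let $\gamma,\eta>0$. Then there are $z\in B_\gamma(x)$, $\rho\in(0,\gamma]$ and $z^*\in\varepsilon B^*$ such that*

$$F(z+h)-F(z)\ge\langle z^*,h\rangle-\eta\rho\qquad\forall h\in\rho B.\tag{3.1}$$

*Proof.* Let $U$ be the open ball of center $x$ and radius $\gamma$, and put

$$p(h):=\sup_{u\in U}\ \limsup_{z\to u,\ t\downarrow0}\frac{F(z+th)-F(z)}{t}.$$

This function is positively homogeneous, and $|p(h)|\le\varepsilon\|h\|$. Splitting the increment from $z$ to $z+th_1+th_2$ at $z+th_1$ shows that $p$ is subadditive. Thus $p$ is convex and Lipschitz with modulus $\varepsilon$.

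For $u,v\in U$, the derivative of $t\mapsto F(u+t(v-u))$ is at most $p(v-u)$ almost everywhere on $[0,1]$. Therefore

$$F(v)-F(u)\le p(v-u)\qquad\forall u,v\in U.\tag{3.2}$$

Since $X$ is Asplund, $p$ has a Fréchet derivative $z^*\in\varepsilon B^*$ at some point $e$. Choose $s>0$ with

$$p(e-w)\le p(e)-\langle z^*,w\rangle+\eta s/2\qquad\forall w\in sB.\tag{3.3}$$

By the definition of $p(e)$, there are $z\in U$ and $t>0$ such that $ts\le\gamma$, $z+te\in U$, $B_{ts}(z)\subset U$, and

$$F(z+te)-F(z)\ge t\big(p(e)-\eta s/2\big).$$

For $w\in sB$, inequalities (3.2) and (3.3) give

$$F(z+te)-F(z+tw)\le t\big(p(e)-\langle z^*,w\rangle+\eta s/2\big).$$

Subtracting the last inequality from the preceding one yields (3.1) with $\rho:=ts$ and $h=tw$. $\square$

The next lemma improves an approximate minimum. After a perturbation, the ratio of the error to the radius drops from $\varepsilon$ to any prescribed $\eta$.

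**3.2. Lemma.** *Let $X$ be Asplund, let $f:X\to(-\infty,\infty]$, and suppose that $f(x)<\inf f+\varepsilon r$ for some $x\in X$ and $\varepsilon,r>0$. Then for every $\eta>0$ there are $y\in X$, $\rho\in(0,r/2]$ and $y^*\in\varepsilon B^*$ such that $\|y-x\|+\rho<r$ and the function*

$$g(u):=2\varepsilon\operatorname{dist}(u,B_\rho(y))-\langle y^*,u\rangle$$

*satisfies*

$$(f+g)(y)<\inf(f+g)+\eta\rho.\tag{3.4}$$

*Proof.* We may suppose that $\eta\le\varepsilon$. Take $\gamma>0$ with $f(x)+4\varepsilon\gamma<\inf f+\varepsilon r$. In particular, $\gamma<r/4$. The function

$$F(z):=\inf_{u\in X}\{f(u)+\varepsilon\|u-z\|\}$$

is finite and Lipschitz with modulus $\varepsilon$. Apply Lemma 3.1 with $\eta/3$ in place of $\eta$, obtaining $z$, $\rho$ and a functional $y^*$. Since $F-y^*$ is Lipschitz with modulus $2\varepsilon$, estimate (3.1) extends to

$$F(z+h)-F(z)\ge\langle y^*,h\rangle-2\varepsilon\operatorname{dist}(h,\rho B)-\eta\rho/3\qquad\forall h\in X.\tag{3.5}$$

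Choose $y$ with

$$f(y)+\varepsilon\|y-z\|\le F(z)+\eta\rho/3.\tag{3.6}$$

For every $h$ we have $f(y+h)+\varepsilon\|y-z\|\ge F(z+h)$. Together with (3.6), this gives

$$f(y+h)-f(y)\ge F(z+h)-F(z)-\eta\rho/3.$$

By (3.5) it follows that $(f+g)(y+h)\ge(f+g)(y)-2\eta\rho/3$ for all $h$, which proves (3.4).

Finally, (3.6) and $F(z)\le f(x)+\varepsilon\gamma$ imply $\varepsilon\|y-z\|\le f(x)-\inf f+2\varepsilon\gamma$. Hence

$$\varepsilon(\|y-x\|+\rho)\le f(x)-\inf f+4\varepsilon\gamma<\varepsilon r.\qquad\square$$

Iterating this lemma gives the variational principle.

**3.3. Theorem.** *Let $X$ be Asplund, let $f:X\to(-\infty,\infty]$ be l.s.c., and suppose that $f(x_0)<\inf f+\varepsilon r$ for some $x_0\in X$ and $\varepsilon,r>0$. Then there are a point $\bar x$ with $\|\bar x-x_0\|<r$ and a convex function $g:X\to\mathbf R$, Lipschitz with modulus $3\varepsilon$, such that:*

(i) *$f+g$ attains its minimum at $\bar x$;*

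(ii) *$g$ is Fréchet differentiable at $\bar x$, and $\|g'(\bar x)\|\le\varepsilon$.*

*Proof.* Choose positive numbers $\varepsilon_0,\varepsilon_1,\dots$ with sum $\varepsilon$, where $\varepsilon_0$ is close enough to $\varepsilon$ that $f(x_0)<\inf f+\varepsilon_0r$. Put $f_0:=f$ and $r_0:=r$. Suppose that

$$f_k(x_k)<\inf f_k+\varepsilon_kr_k.\tag{3.7}$$

Lemma 3.2 with $\eta=\varepsilon_{k+1}$ provides $x_{k+1}$, $r_{k+1}$ and $g_k$ such that (3.7) holds at the next index for $f_{k+1}:=f_k+g_k$. The function $g_k$ is convex and Lipschitz with modulus $3\varepsilon_k$. On $B_{r_{k+1}}(x_{k+1})$ it is affine, with a derivative $a_k^*$ of norm at most $\varepsilon_k$.

Each ball $B_{r_{k+1}}(x_{k+1})$ lies in the interior of the preceding one, and $r_k\to0$. Thus $x_k$ converges to a point $\bar x$ interior to all these balls. Subtracting constants, which does not affect (3.7), we arrange that $g_k(\bar x)=0$ for all $k$. Then $g:=\sum_kg_k$ converges pointwise to a convex function with Lipschitz modulus $3\varepsilon$.

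For any $u\in X$, inequality (3.7) gives

$$f(x_k)-3\varepsilon\|x_k-\bar x\|\le f_k(x_k)\le f_k(u)+\varepsilon_kr_k.$$

Letting $k\to\infty$ and using lower semicontinuity, we get $f(\bar x)\le f(u)+g(u)$. Since $g(\bar x)=0$, this is (i).

Put $a^*:=\sum_ka_k^*\in\varepsilon B^*$. For each $m$, the functions $g_0,\dots,g_{m-1}$ are affine near $\bar x$. Hence

$$|g(\bar x+h)-\langle a^*,h\rangle|\le4\|h\|\sum_{k\ge m}\varepsilon_k$$

for all sufficiently small $h$. As $m$ is arbitrary, $g'(\bar x)=a^*$, which proves (ii). $\square$

We shall need a local form of the theorem, in which the norm is at our disposal.

**3.4. Corollary.** *Let $Z$ be Asplund and let $|||\cdot|||$ be an equivalent norm on $Z$. Let $f:Z\to\bar{\mathbf R}$ be finite at $z_0$ and l.s.c. around $z_0$, and suppose that*

$$f(z)\ge f(z_0)-|||z-z_0|||\quad\text{for all }z\text{ near }z_0.$$

*Then for any $c>1$ and $\gamma>0$ there are $z\in B_\gamma(z_0)$ with $f(z)\le f(z_0)+\gamma$ and $z^*\in\hat\partial f(z)$ such that*

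$$|\langle z^*,h\rangle|\le c\,|||h|||\qquad\forall h\in Z.$$

*Proof.* Work in the norm $|||\cdot|||$, and redefine $f$ to be $\infty$ outside the closed ball of small radius $r$ about $z_0$. Then $f$ is l.s.c. and $f(z_0)<\inf f+cr$. Theorem 3.3 with $\varepsilon=c$ gives a minimizer $z$ of $f+g$ in the interior of that ball. By (2.2), $z^*:=-g'(z)$ belongs to $\hat\partial f(z)$, and it satisfies the required bound. Also $f(z)\le f(z_0)+g(z_0)-g(z)\le f(z_0)+3cr$. It remains to take $r$ small enough. $\square$

Fabian's fuzzy sum rule, which is quoted in [15, Proposition 2.7], follows from one choice of norm. We record this, although it is not used below.

**3.5. Corollary.** *Let $X$ be Asplund, let $\varphi_1$ be finite at $\bar x$ and l.s.c. around $\bar x$, and let $\varphi_2$ be Lipschitz around $\bar x$. Suppose that $x^*\in X^*$ and $\varepsilon\ge0$ satisfy*

$$(\varphi_1+\varphi_2)(\bar x+h)\ge(\varphi_1+\varphi_2)(\bar x)+\langle x^*,h\rangle-\varepsilon\|h\|-o(\|h\|).$$

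*Then for every $\gamma>0$ there are $x_i\in B_\gamma(\bar x)$ and $x_i^*\in\hat\partial\varphi_i(x_i)$, $i=1,2$, such that*

$$|\varphi_i(x_i)-\varphi_i(\bar x)|\le\gamma\quad\text{and}\quad\|x_1^*+x_2^*-x^*\|\le\varepsilon+\gamma.$$

*Proof.* Let $l>0$ be a local Lipschitz modulus of $\varphi_2$. Apply Corollary 3.4 at $(\bar x,\bar x)$ with

$$\begin{aligned}
f(u_1,u_2)&:=\varphi_1(u_1)+\varphi_2(u_2)-\langle x^*,u_1\rangle,\\
|||(h_1,h_2)|||&:=(\varepsilon+\gamma/2)\|h_1\|+l\|h_1-h_2\|,
\end{aligned}$$

and $c:=(\varepsilon+\gamma)/(\varepsilon+\gamma/2)$. The resulting subgradient has the form $(x_1^*-x^*,x_2^*)$ with $x_i^*\in\hat\partial\varphi_i(x_i)$. Evaluating it at $(h,h)$ gives the norm estimate. When the tolerance in Corollary 3.4 is small enough, the estimates on the values follow from the upper bound on $f$, the continuity of $\varphi_2$ and the lower semicontinuity of $\varphi_1$. $\square$

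**3.6. Remarks.** (a) The idea behind Lemma 3.1 is known: one almost maximizes a difference quotient in a direction where a dominating sublinear function is smooth. The lemma is a one-sided, single-scale version of the $\varepsilon$-differentiability lemma of Fabian and Preiss [9]; see [7], and [11] for an earlier use of extremal directions. The upper limit in the definition of $p$ is Clarke's directional derivative. Passing between a function and its infimal convolution, as in Lemma 3.2, is also a standard device.

(b) The iteration in Theorem 3.3 is patterned on Borwein and Preiss [1], whose perturbations are built from a smooth norm. Successive improvement of approximate derivatives also appears in the much harder two-sided differentiability theorems for Lipschitz functions [16, 13]. What we have not found in the literature is the locally affine perturbation of Lemma 3.2 and its use to reach exact Fréchet subgradients of l.s.c. functions. The existence of such subgradients is due to Fabian [4]; see also [14, Section 2.3].

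## 4. EXTREMAL PRINCIPLE

We now apply Section 3 to pairs of sets. All the product spaces that occur are Asplund by Proposition 2.4(i).

**4.1. Definition.** Let $\Omega_1,\Omega_2\subset X$ be closed. A point $\bar x\in\Omega_1\cap\Omega_2$ is *locally extremal* for $\{\Omega_1,\Omega_2\}$ if, for some neighborhood $U$ of $\bar x$ and some sequences $a_{1k}\to0$ and $a_{2k}\to0$,

$$(\Omega_1-a_{1k})\cap(\Omega_2-a_{2k})\cap U=\emptyset\qquad\forall k.\tag{4.1}$$

**4.2. Theorem.** *Let $X$ be Asplund and let $\bar x$ be locally extremal for the closed sets $\Omega_1,\Omega_2\subset X$. Then for every $\varepsilon>0$ there are $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in\hat N(x_i;\Omega_i)$, $i=1,2$, with*

$$\|x_1^*\|=1\quad\text{and}\quad\|x_1^*+x_2^*\|\le\varepsilon.$$

*Proof.* Put $\eta:=\min\{1/4,\varepsilon/8\}$, and choose $r\in(0,\varepsilon]$ with $B_{2r}(\bar x)\subset U$. Fix $k$ so large that $\|a_{1k}\|\le r$ and that $a:=a_{2k}-a_{1k}$ satisfies $\|a\|<\eta r/3$. Define

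$$d(x_1,x_2):=\|x_1-x_2+a\|\quad\text{if }x_i\in\Omega_i\cap B_r(\bar x),\ i=1,2,$$

and $d:=\infty$ elsewhere. This function is l.s.c., it is positive everywhere by (4.1), and $d(\bar x,\bar x)<\eta r/3$.

By Theorem 3.3, there are $u_i\in\Omega_i$ with $\|u_i-\bar x\|<r$ such that $(u_1,u_2)$ minimizes $d+g$ for some function $g$ with Lipschitz modulus $\eta$. Thus $b:=u_1-u_2+a$ is nonzero, and

$$\|b\|\le\|b+h_1-h_2\|+\eta(\|h_1\|+\|h_2\|)\tag{4.2}$$

whenever $h_1,h_2$ are small and $u_i+h_i\in\Omega_i$.

Let $v:=b/\|b\|$. On $X\times X\times\mathbf R$ consider the equivalent norm and the l.s.c. function

$$\begin{aligned}
|||(h_1,h_2,t)|||&:=\|h_1-h_2-tv\|+\eta(\|h_1\|+\|h_2\|),\\
f(h_1,h_2,t)&:=t+\delta(u_1+h_1,\Omega_1)+\delta(u_2+h_2,\Omega_2).
\end{aligned}$$

For $|t|\le\|b\|$ we have

$$\|b+h_1-h_2\|\le\|b\|+t+\|h_1-h_2-tv\|.$$

Hence (4.2) shows that $f\ge f(0)-|||\cdot|||$ near the origin.

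Corollary 3.4 with $c=2$ now gives a Fréchet subgradient of $f$ at a point $(h_1,h_2,t)$ so close to the origin that $x_i:=u_i+h_i\in B_r(\bar x)$. This subgradient has the form $(x_1^*,x_2^*,1)$ with $x_i^*\in\hat N(x_i;\Omega_i)$. Evaluating it at the vectors $(h,h,0)$ and at $(v,0,1)$, we obtain

$$\|x_1^*+x_2^*\|\le4\eta\quad\text{and}\quad|\langle x_1^*,v\rangle+1|\le2\eta.$$

The second inequality gives $\|x_1^*\|\ge1/2$. Dividing both normals by $\|x_1^*\|$ completes the proof. $\square$

The two assertions of the next corollary are Theorems 3.2 and 3.6 of [15].

**4.3. Corollary.** *Under the assumptions of Theorem 4.2 the following hold.*

(i) *For every $\varepsilon>0$ there are $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and*

$$y_i^*\in\hat N(x_i;\Omega_i)+\varepsilon B^*\subset\hat N_\varepsilon(x_i;\Omega_i),\qquad i=1,2,$$

*such that $y_1^*+y_2^*=0$ and $\|y_1^*\|+\|y_2^*\|=1$.*

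(ii) *If one of the sets is normally compact around $\bar x$, then $N(\bar x;\Omega_1)\cap(-N(\bar x;\Omega_2))$ contains a nonzero element.*

*Proof.* For (i), take $y_1^*:=x_1^*/2$ and $y_2^*:=-y_1^*$.

For (ii), we may assume by symmetry that $\Omega_1$ is normally compact. Apply Theorem 4.2 with $\varepsilon=1/k$. By Proposition 2.4(ii), a subsequence of the unit normals $x_{1k}^*$ converges weak-star to some $x^*$, and then $x_{2k}^*\xrightarrow{w^*}-x^*$ along the same subsequence. So $x^*$ belongs to the intersection, and $x^*\ne0$ by (2.3). $\square$

**4.4. Remark.** The derivation of (4.2) is the usual opening of a proof of the extremal principle and goes back to [12]. Ekeland's principle would serve equally well for that step. The customary continuation is to differentiate the norm at $b$ or to invoke a fuzzy sum rule; see [2] for the history. Here the norm $|||\cdot|||$ takes the place of both.

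## 5. SUM RULES FOR SUBDIFFERENTIALS

The epigraph of a sum is obtained from the product of the epigraphs by intersecting it with a subspace and adding the scalar coordinates. We therefore begin with a multiplier rule for the intersection of a closed set with an affine subspace.

**5.1. Lemma.** *Let $Z$ be Asplund, let $\Omega\subset Z$ be closed, and let $\bar z\in\Omega$. Let $L\subset Z$ be a closed subspace, $\ell\in L^*$ and $\varepsilon>0$. Suppose that*

$$\ell(w)\le\varepsilon\|w\|\quad\text{for all small }w\in L\text{ with }\bar z+w\in\Omega.\tag{5.1}$$

*Then there are $z\in\Omega\cap B_\varepsilon(\bar z)$, $z^*\in\hat N(z;\Omega)$ and $\alpha\ge0$ such that*

$$\alpha+\|z^*\|=1\quad\text{and}\quad|\langle z^*,w\rangle-\alpha\ell(w)|\le2\varepsilon\|w\|\quad\forall w\in L.$$

*Proof.* Give $Z\times\mathbf R$ the maximum norm. Consider the closed convex cone

$$K:=\{(w,t)\in L\times\mathbf R\mid t\ge\varepsilon\|w\|-\ell(w)\}$$

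and the sets $\Omega_1:=\Omega\times(-\infty,0]$ and $\Omega_2:=(\bar z,0)+K$. By (5.1), the sets $\Omega_1$ and $\Omega_2+(0,\tau)$ are disjoint in a fixed neighborhood of $(\bar z,0)$ for all $\tau>0$. Thus $(\bar z,0)$ is locally extremal.

Apply Theorem 4.2 with tolerance $\eta:=\varepsilon/(1+\varepsilon+\|\ell\|)$. We obtain a Fréchet normal $(z^*,\alpha)$ to $\Omega_1$ at some point $(z,s)$ with $z\in B_\varepsilon(\bar z)$, and a Fréchet normal $\omega^*$ to $\Omega_2$ at some point $\omega$, such that

$$\|z^*\|+|\alpha|=1\quad\text{and}\quad\|(z^*,\alpha)+\omega^*\|\le\eta.$$

The product form of $\Omega_1$ gives $z^*\in\hat N(z;\Omega)$ and $\alpha\ge0$. Since $\omega+K\subset\Omega_2$, the functional $\omega^*$ is nonpositive on $K$. Hence

$$\langle z^*,w\rangle+\alpha t\ge-\eta\|(w,t)\|\qquad\forall(w,t)\in K.$$

For $t=\varepsilon\|w\|-\ell(w)$ we have $\eta\|(w,t)\|\le\varepsilon\|w\|$, and therefore $\langle z^*,w\rangle-\alpha\ell(w)\ge-2\varepsilon\|w\|$. Replacing $w$ by $-w$ gives the other inequality. $\square$

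We can now prove Theorem 4.1 of [15].

**5.2. Theorem.** *Let $X$ be Asplund and let $\varphi_1,\dots,\varphi_n:X\to\bar{\mathbf R}$ be l.s.c. around $\bar x$. Assume that all but one of them are normally compact around $\bar x$ and that*

$$\Big[\,x_i^*\in\partial^\infty\varphi_i(\bar x)\ (i=1,\dots,n),\quad\sum_ix_i^*=0\,\Big]\ \Longrightarrow\ x_1^*=\dots=x_n^*=0.\tag{5.2}$$

*Then $\varphi:=\varphi_1+\dots+\varphi_n$ satisfies*

$$\partial\varphi(\bar x)\subset\partial\varphi_1(\bar x)+\dots+\partial\varphi_n(\bar x),\tag{5.3}$$

$$\partial^\infty\varphi(\bar x)\subset\partial^\infty\varphi_1(\bar x)+\dots+\partial^\infty\varphi_n(\bar x).\tag{5.4}$$

*If in addition every $\varphi_i$ is subdifferentially regular at $\bar x$, then so is $\varphi$, and (5.3) is an equality.*

*Proof.* We may assume that all $\varphi_i(\bar x)$ are finite, since otherwise both sides of (5.3) and (5.4) are empty. Redefining the functions to be $\infty$ outside a small closed ball about $\bar x$, we may also assume that they are l.s.c. on $X$ with values in $(-\infty,\infty]$. Number them so that $\varphi_1,\dots,\varphi_{n-1}$ are normally compact. Write $E_i:=\operatorname{epi}\varphi_i$ and $\bar z_i:=(\bar x,\varphi_i(\bar x))$.

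Let $(x^*,-\lambda)\in N((\bar x,\varphi(\bar x));\operatorname{epi}\varphi)$. We shall write $x^*$ as a sum of functionals $y_i^*$ with $(y_i^*,-\lambda)\in N(\bar z_i;E_i)$. The cases $\lambda=1$ and $\lambda=0$ then give (5.3) and (5.4).

By definition, there are positive numbers $\varepsilon_k\to0$, points $(x_k,\mu_k)\to(\bar x,\varphi(\bar x))$ in $\operatorname{epi}\varphi$, and functionals

$$(x_k^*,-\lambda_k)\in\hat N_{\varepsilon_k}((x_k,\mu_k);\operatorname{epi}\varphi),\qquad x_k^*\xrightarrow{w^*}x^*,\quad\lambda_k\to\lambda.\tag{5.5}$$

Write $\mu_k=\sum_i\mu_{ik}$ with $\mu_{ik}\ge\varphi_i(x_k)$. Lower semicontinuity gives $\liminf_k\mu_{ik}\ge\varphi_i(\bar x)$ for every $i$. Since the sums converge to $\varphi(\bar x)$, it follows that $\mu_{ik}\to\varphi_i(\bar x)$.

In $Z:=(X\times\mathbf R)^n$ let $\Omega:=E_1\times\dots\times E_n$, and let $L$ be the subspace of vectors $w=((h,t_1),\dots,(h,t_n))$. Put

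$$p_k:=((x_k,\mu_{1k}),\dots,(x_k,\mu_{nk}))\in\Omega,\qquad\ell_k(w):=\langle x_k^*,h\rangle-\lambda_k\sum_it_i.$$

If $w\in L$ and $p_k+w\in\Omega$, then $(x_k+h,\mu_k+\sum_it_i)\in\operatorname{epi}\varphi$. Moreover, $\|(h,\sum_it_i)\|\le\|w\|$. Thus (5.5) implies (5.1) for $\ell_k$ at $p_k$, with $\varepsilon=2\varepsilon_k$.

Lemma 5.1 provides numbers $\alpha_k\ge0$, points $z_{ik}\in E_i$ with $z_{ik}\to\bar z_i$, and normals $z_{ik}^*=(x_{ik}^*,-\lambda_{ik})\in\hat N(z_{ik};E_i)$ such that

$$\alpha_k+\max_i\|z_{ik}^*\|=1,\tag{5.6}$$

$$\Big\|\sum_ix_{ik}^*-\alpha_kx_k^*\Big\|\le4n\varepsilon_k,\qquad|\lambda_{ik}-\alpha_k\lambda_k|\le4\varepsilon_k.\tag{5.7}$$

The first estimate in (5.7) comes from vectors $w$ with all $t_i=0$. The second comes from those with $h=0$ and a single nonzero $t_i$.

By Proposition 2.4(ii), we may pass to a subsequence with $\alpha_k\to\alpha$ and $x_{ik}^*\xrightarrow{w^*}x_i^*$ for all $i$. Then (5.7) yields

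$$(x_i^*,-\alpha\lambda)\in N(\bar z_i;E_i)\quad\text{and}\quad\sum_ix_i^*=\alpha x^*.\tag{5.8}$$

Suppose that $\alpha=0$. Then (5.8) and (5.2) force all $x_i^*$ to vanish, so $z_{ik}^*\xrightarrow{w^*}0$ for every $i$. For $i<n$, property (2.3) improves this to $\|z_{ik}^*\|\to0$. Since $\{x_k^*\}$ is bounded, (5.7) gives $\|z_{nk}^*\|\to0$ as well. This contradicts (5.6). Hence $\alpha>0$, and $y_i^*:=x_i^*/\alpha$ is the required decomposition.

Finally, let all $\varphi_i$ be subdifferentially regular at $\bar x$. Adding the inequalities (2.2) and using (5.3), we get

$$\sum_i\hat\partial\varphi_i(\bar x)\subset\hat\partial\varphi(\bar x)\subset\partial\varphi(\bar x)\subset\sum_i\partial\varphi_i(\bar x)=\sum_i\hat\partial\varphi_i(\bar x).$$

All these sets therefore coincide, which proves the last assertion. $\square$

**5.3. Remarks.** (a) Deriving the sum rule from the extremal principle, and excluding a zero multiplier by the qualification and compactness assumptions, is the strategy of [15]. The reduction to a product set and a diagonal subspace is standard; see [2, Remark 4]. Because $\lambda$ is arbitrary in the proof above, horizontal normals never have to be approximated by nonhorizontal ones, as they are in [15, Theorem 2.9(iii)].

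(b) Normal compactness enters only through (2.3). The proof therefore also covers the known extension in which all but one of the epigraphs are sequentially normally compact; compare [14, Theorem 3.36].
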